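# Evidence-Ranked Safe Belief with Public Announcements Is Not Recursively Axiomatizable

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the evidence models of Bjorndahl and Özgün, an agent who is unsure how to interpret their evidence can weaken an initial conjecture step by step, and so obtain a plausibility ranking of worlds. We study this ranking under public announcements that restrict both the evidence and the conjecture, after which the ranking is generated afresh. The static logic is decidable. With announcements, validity in the language of knowledge and safe belief is $\Pi^0_1$-complete. This logic has the finite model property, but it has no recursive axiomatization and no effective reduction to a recursively axiomatizable static logic. The lower bound uses only unnested announcements of primitive propositions, and it holds for every class of models that includes measurement on the real line with a fixed margin of error. If the language also has modalities for evidence entailment, knowability and equal plausibility, one occurrence of an announcement suffices to lose recursive enumerability.

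## 1 Introduction

Someone who glances at a clock and guesses that it is a quarter past will usually concede that it might be a little later and, if pressed, a little later than that. These concessions come in an order, which is supplied by the imprecision of the glance. Logics of belief revision normally take such an order as given. In the plausibility models of Baltag and Smets [3], for instance, an announcement deletes some worlds and leaves the order on the others alone. Announcements can then be eliminated by reduction axioms, even in the presence of *safe belief*, that is, belief that survives conditioning on any truth [3, 14].

Bjorndahl and Özgün [6] offer an account of where the order comes from. In their models, what a piece of evidence entails depends on the world. Starting from a conjecture, the agent repeatedly adds the worlds that the evidence would leave open at worlds already admitted. They give finite axiomatizations of several static logics for these models. They also suggest developing the resulting notion of ranked belief, and they ask whether announcements with knowability preconditions can be reduced to a static logic. The later paper [5] takes the framework in a probabilistic direction.

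We show that their axiomatizations cannot be extended to cover both proposals at once. Since [6] fixes neither a language for the ranking nor an update rule, we have to choose them. We describe the ranking by safe belief, and we use the update of [4], which restricts to the interior of the announced proposition. For the modalities axiomatized in [6], this update has routine reduction axioms. With safe belief the static logic is still decidable, but the dynamic logic is $\Pi^0_1$-complete.

Undecidability is familiar when announcements are iterated [11] or quantified over [8]. We do neither, so each formula concerns only finitely many updates. The closest techniques come from elsewhere. Storing counters as offsets between clocks with an unknown common period goes back to work on parametric timed automata [2] and parametric temporal logic [1]. Detecting one-sided errors with a conserved total comes from the theory of unreliable counter machines [10, 13]. Our language, however, has no numerical parameters and no next-step operator, and our models are arbitrary reflexive graphs. The main work is to recover enough arithmetic from comparisons of plausibility. By contrast, the logic of metric spaces of Wolter and Zakharyaschev stays decidable even with variables for radii subject to linear constraints [16].

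Section 2 fixes the languages. Section 3 defines ranked belief and proves that its static logic is decidable. Section 4 adds announcements and proves the finite model property. Section 5 contains the two lower bounds, and Section 6 lists what remains open.

## 2 Syntactic Preliminaries

For unary modalities $\star_1,\dots,\star_k$, the language $\mathcal L^!_{\star_1,\dots,\star_k}$ is given by
$$\varphi ::= p \mid \neg\varphi \mid \varphi\wedge\varphi \mid \star_i\varphi \mid [\varphi]\varphi ,$$
where $p$ ranges over a countably infinite set of primitive propositions, or *atoms*. Omitting the last clause gives the static language $\mathcal L_{\star_1,\dots,\star_k}$. We use the usual Boolean abbreviations and write $\hat K=\neg K\neg$ and $\hat E=\neg E\neg$.

From [6] we take $K$ (knowledge), $E$ (evidence entailment), $\Box$ (knowability) and $B$ (belief). We add $B^\infty$ for what [6] calls conservative belief. We also add the modalities $S$ (safe belief) and $L$ (truth at all equally plausible worlds) of [3].

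## 3 Evidence Models for Ranked Belief

An **evidence interaction model** [6], or simply a *model*, is a tuple $(X,\mathcal E,\oplus,I,v)$. Here $X$ is a nonempty set of worlds, $(\mathcal E,\oplus)$ is a meet-semilattice of evidence states, and $v$ is a valuation. The maps $I_e:X\to 2^X$ satisfy
$$y\in I_e(x)\Rightarrow y\in I_e(y),\qquad I_{e\oplus e'}(x)=I_e(x)\cap I_{e'}(x).$$
Put $U_e=\{x: x\in I_e(x)\}$. Call a set **open** if it is a union of sets $U_e$, and let $\operatorname{int}A$ be the largest open subset of $A$. The intersection of two open sets is open.

A reflexive relation $R$, a topology and a valuation on $X$ determine a **plain model**, as in the completeness proof of [6, §5.1]. Its evidence states are the open sets, $\oplus$ is intersection, and $I_O(x)=R(x)\cap O$. Thus $U_O=O$.

A **scenario** is a triple $(x,e,V)$ with $x\in U_e$ and $V\subseteq U_e$. The set $V$ is the agent's *conjecture*. We allow it to be empty, since announcements may refute it. Following [6, §4], put
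$$V^1=V,\qquad V^{k+1}=\bigcup_{y\in V^k}I_e(y),\qquad V^\infty=\bigcup_k V^k .$$
The **rank** $\rho(y)$ of $y\in U_e$ is the least $k\ge0$ with $y\in V^{k+1}$, or $\infty$ if there is none. For $y,z\in U_e$ we have:

- **(R1)** If $z\in I_e(y)$, then $\rho(z)\le\rho(y)+1$.
- **(R2)** If $0<\rho(z)<\infty$, then $z\in I_e(y')$ for some $y'\in U_e$ with $\rho(y')=\rho(z)-1$.

Write $[\![\varphi]\!]=\{y\in U_e:(y,e,V)\models\varphi\}$. Atoms and connectives are interpreted as usual, and
$$\begin{array}{lcl}
(x,e,V)\models K\varphi&\text{iff}&U_e\subseteq[\![\varphi]\!]\\
(x,e,V)\models E\varphi&\text{iff}&I_e(x)\subseteq[\![\varphi]\!]\\
(x,e,V)\models \Box\varphi&\text{iff}&x\in\operatorname{int}[\![\varphi]\!]\\
(x,e,V)\models B\varphi&\text{iff}&V\subseteq[\![\varphi]\!]\\
(x,e,V)\models B^\infty\varphi&\text{iff}&V^\infty\subseteq[\![\varphi]\!]\\
(x,e,V)\models S\varphi&\text{iff}&\{y\in U_e:\rho(y)\le\rho(x)\}\subseteq[\![\varphi]\!]\\
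(x,e,V)\models L\varphi&\text{iff}&\{y\in U_e:\rho(y)=\rho(x)\}\subseteq[\![\varphi]\!].
\end{array}$$
The first four clauses agree with those of [6].

**Observation 1.** The finite levels of belief are definable, since $V^k\subseteq[\![\varphi]\!]$ is expressed by $BE^{k-1}\varphi$. As in [3], belief in $\varphi$ conditional on $\psi$ is expressed by $\hat K\psi\to\hat K(\psi\wedge S(\psi\to\varphi))$. ∎

**Example 1.** A **gauge** is a plain model on $\mathbb R$ with the Euclidean topology, $R(y)=(y-1,y+1)$, and any valuation. It represents a measurement with a fixed margin of error, in the sense of [15].

For an integer $t$, call the interval $(t-1,t)$ *cell $t$*. Take a dense open set $W$ as the evidence state and a nonempty set of integers $Z\subseteq W$ as the conjecture. By density, the points reached from $s\in Z$ in $k\ge1$ steps form the set $(s-k,s+k)\cap W$. So every point of $W$ in cell $t$ has rank
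$$\min_{s\in Z}\operatorname{dist}(s,t),\qquad\text{where }\operatorname{dist}(s,t)=\begin{cases}s-t+1&\text{if }s\ge t,\\ t-s&\text{if }s<t.\end{cases}\tag{1}$$
∎

### 3.1 Decidability for $\mathcal L_{K,E,\Box,B,B^\infty,S,L}$

**Theorem 1.** *Validity for $\mathcal L_{K,E,\Box,B,B^\infty,S,L}$ over the class of all models is decidable.*

*Proof.* Let $\Sigma$ be the set of subformulas of $\varphi$, and call the subsets of $\Sigma$ *types*. On a set $Y\subseteq2^\Sigma\times(\mathbb N\cup\{\infty\})$ define two relations:

- $(t,k)\,R\,(t',k')$ iff $k'\le k+1$ and $\psi\in t'$ whenever $E\psi\in t$;
- $(t,k)\sqsubseteq(t',k')$ iff $\Box\psi\in t'$ whenever $\Box\psi\in t$.

At $(t,k)$, the *range* of $K$ is $Y$, and the ranges of $E$ and $\Box$ are the sets of $R$- and $\sqsubseteq$-successors. The ranges of $B,B^\infty,S,L$ consist of the pairs $(t',k')\in Y$ with $k'=0$, $k'<\infty$, $k'\le k$ and $k'=k$, respectively. Call $Y$ *adequate* if some type occurring in it contains $\varphi$ and every $(t,k)\in Y$ satisfies the following:

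1. The type $t$ respects $\neg$ and $\wedge$ on $\Sigma$, and $(t,k)\,R\,(t,k)$.
2. If $0<k<\infty$, then $(t,k)$ has an $R$-predecessor $(t',k-1)\in Y$.
3. For $\star\psi\in\Sigma$, we have $\star\psi\in t$ iff $\psi$ belongs to the type of every pair in the range of $\star$.

Suppose $\varphi$ holds at $(x,e,V)$. We claim that the pairs $(\text{type of }y,\rho(y))$, for $y\in U_e$, form an adequate set. Only the existence of witnesses for $E$ and $\Box$ in condition 3 needs an argument. If $y$ refutes $E\psi$, a counterexample in $I_e(y)$ gives an $R$-successor by (R1). If $y$ has type $t$ and refutes $\Box\psi$, consider its open neighbourhood $U_e\cap\bigcap_{\Box\chi\in t}\operatorname{int}[\![\chi]\!]$. This contains a counterexample to $\psi$, which gives a $\sqsubseteq$-successor.

Conversely, an adequate $Y$ carries a plain model with relation $R$, the $\sqsubseteq$-upsets as open sets, and the valuation read off the types. Take the evidence state $Y$, and take the pairs with $k=0$ as the conjecture. The rank of $(t,k)$ is at most $k$ by condition 2, and at least $k$ by the definition of $R$. By induction, the formulas of $\Sigma$ true at $(t,k)$ are exactly those in $t$.

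There are finitely many choices for the set of types paired with $\infty$. For each choice, adequacy is a first-order condition in $(\mathbb N,<)$ on the finitely many sets $\{k\in\mathbb N:(t,k)\in Y\}$. The existence of such sets is decidable, because the monadic second-order theory of $(\mathbb N,<)$ is [7]. ∎

## 4 Evidence Models for Announcements

We assume that for every $e$ and every open $W$ there is an evidence state $e|W$ with $I_{e|W}(x)=I_e(x)\cap W$. Plain models have such states. Any model can be given them by replacing $\mathcal E$ with the pairs $(e,W)$ under componentwise meet and identifying $e$ with $(e,U_e)$. This creates no new open sets and changes no static truth values.

Following [4], we define
$$(x,e,V)\models[\varphi]\psi\quad\text{iff}\quad x\in W\text{ implies }(x,\,e|W,\,V\cap W)\models\psi,\qquad\text{where }W=\operatorname{int}[\![\varphi]\!].$$
As [6] proposes, the precondition is that $\varphi$ be knowable, and the effect is a move to a more informative evidence state. When $e$ and $V$ are fixed and $W\subseteq U_e$ is open, we write $\rho_W$ for the rank function of $e|W$ and $V\cap W$.

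**Observation 2.** The language $\mathcal L^!_{K,E,\Box,B}$ reduces to its static part. The schemes of [4, Proposition 4] for atoms and connectives remain valid, and so does
$$[\varphi]{\star}\psi\leftrightarrow(\Box\varphi\to\star[\varphi]\psi)\qquad(\star\in\{K,E,\Box,B\}).$$
For $K,E,B$, this holds because the update intersects the range of the modality with $W$. For $\Box$, it holds because $W$ is open. ∎

**Example 2.** The same scheme fails for $S$. In a gauge, take the evidence state $\mathbb R$ and the conjecture $\{0,10\}$. Let $a$ be false only at $10$, and let $p$ be true only at $3.5$. Announcing $a$ raises the rank of $10.5$ from $1$ to $11$, while the rank of $3.5$ remains $4$. So $S[a]\neg p$ is true at $10.5$, but $[a]S\neg p$ is false there. ∎

### 4.1 The Finite Model Property for $\mathcal L^!_{K,E,\Box,B,B^\infty,S}$

**Theorem 2.** *Every satisfiable formula of $\mathcal L^!_{K,E,\Box,B,B^\infty,S}$ is satisfiable in a finite plain model.*

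*Proof.* We use a filtration that also preserves an initial part of each ranking. Let $(x,e,V)\models\varphi$. Each occurrence $\psi$ of a subformula is evaluated after restriction to some open $W_\psi\subseteq U_e$, where it has a truth set $A_\psi\subseteq W_\psi$. Choose $n\in\mathbb N$ at least as large as every finite value of the form $\min\{\rho_{W_\psi}(y):y\in W_\psi\setminus A_\psi\}$.

Identify two worlds of $U_e$ if they agree on the atoms of $\varphi$ and on membership in each of the sets
$$V,\quad W_\psi,\quad A_\psi,\quad\operatorname{int}A_\psi,\quad\{y\in W_\psi:\rho_{W_\psi}(y)=k\}\quad(k\le n\text{ or }k=\infty).$$
The quotient is finite, and we use bars for images in it. Relate $\bar y$ to $\bar z$ when $z'\in I_e(y')$ for some representatives $y'$ and $z'$. Take as open sets the images of those open sets that are unions of classes. With the inherited valuation this is a plain model, and $\operatorname{int}\overline{A_\psi}=\overline{\operatorname{int}A_\psi}$. We use the conjecture $\bar V$.

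Fix $W=W_\psi$. Let $\tau$ be $\rho_W$ with all finite values above $n$ replaced by $n+1$. Then $\tau$ is constant on classes, vanishes on $V\cap W$, and grows by at most one along each edge within $W$. Also, paths in $W$ project to paths in $\bar W$. Hence
$$\tau(y)\le\rho_{\bar W}(\bar y)\le\rho_W(y)\qquad(y\in W).$$
So ranks in $\{0,\dots,n,\infty\}$ are unchanged, and all other ranks remain finite and greater than $n$.

By induction, the truth set of $\psi$ after restriction to $\overline{W_\psi}$ is $\overline{A_\psi}$. Atoms, connectives, $K$, $B$ and $E$ are handled as in any smallest filtration. The cases of $\Box$ and announcements use the identity for interiors. The case of $B^\infty$ uses the preservation of finiteness of rank.

Finally, $S\chi$ holds everywhere if $\chi$ has no counterexample. Otherwise it holds exactly at the worlds of rank below $\mu$, the least rank of a counterexample. Since $\mu\in\{0,\dots,n,\infty\}$, both $\mu$ and the comparisons with it are preserved. ∎

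## 5 Evidence Models for Computation

The number $n$ in the last proof depends on the model. Our main result implies that no computable function of the formula can replace it.

**Theorem 3.** *Let $\mathcal C$ be any class of models containing all gauges. Validity over $\mathcal C$ is $\Pi^0_1$-hard for each of the following sets of formulas:*

1. *the formulas of $\mathcal L^!_{K,E,S}$ whose announcements are unnested and drawn from a fixed list of $35$ atoms;*
2. *the formulas of $\mathcal L^!_{K,S}$ whose announcements are unnested and atomic.*

Different announcements put different rank functions on the same worlds. By (R2), we can walk backwards so that one chosen rank falls by exactly one at each step. By (R1), the other ranks fall by at most one. The chosen rank can therefore keep time, while the others store counters that may err only upwards. We first develop a way to compare differences of ranks, and then simulate a machine that detects such errors.

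### 5.1 Comparing Rankings

Fix a scenario $(x,e,V)$. For $a$ an atom or $\top$, and Boolean formulas $\alpha,\beta$, put
$$\alpha\prec_a\beta\;:=\;K[a](\alpha\to S\neg\beta),\qquad\mathsf{Sep}(\alpha,\beta)\;:=\;K(\alpha\to E\neg\beta).$$
The first formula says that, after $a$ is announced, every surviving $\alpha$-world has smaller rank than every surviving $\beta$-world. We reserve an atom $o$ for worlds that are to survive all our announcements.

A **scale** $j$ of height $n$ consists of an announcement $a_j$ (an atom or $\top$) and atoms $m_j^0,\dots,m_j^{n+1}$, its *marks*. Put $m_j^{-1}=\bot$ and $m_j^{n+2}=\top$. The *bands* and the *zone* of the scale are
$$b_j^l=m_j^l\wedge\neg m_j^{l-1},\qquad z_j=m_j^{n+1}\wedge\neg m_j^0 .$$
Write $W_j=\operatorname{int}[\![a_j]\!]$ and $\rho_j=\rho_{W_j}$. Let $\mathsf{Scale}_j$ be the conjunction of
$$K(o\to\neg[a_j]\bot),\qquad K[a_j](z_j\to o),$$
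$$m_j^l\prec_{a_j}\neg m_j^l\quad(0\le l\le n+1),\qquad\hat K(o\wedge b_j^l)\quad(0\le l\le n+2).$$
The first conjunct says that all $o$-worlds lie in $W_j$. For an atom $\lambda$, put
$$\mathsf{Pers}_j(\lambda)=\mathsf{Sep}(o\wedge z_j\wedge\neg\lambda,\ o\wedge z_j\wedge\lambda).$$

**Lemma 4.** *Suppose $\mathsf{Scale}_j$ holds.*

1. *There are natural numbers $h_j^0<\dots<h_j^n$ such that, for $y\in W_j$ and $0\le l\le n$, we have $y\models m_j^l$ iff $\rho_j(y)\le h_j^l$. Every $z_j$-world in $W_j$ has finite rank.*
2. *Suppose also that $\mathsf{Pers}_j(\lambda)$ holds, that $y_0\models o\wedge z_j\wedge\lambda$, and that $0\le T<\rho_j(y_0)-h_j^0$. Then there are worlds $y_1,\dots,y_T$ satisfying $o\wedge z_j\wedge\lambda$, with $\rho_j(y_t)=\rho_j(y_0)-t$, such that*
$$\rho_{j'}(y_{t+1})\ge\rho_{j'}(y_t)-1\qquad(t<T)\tag{2}$$
*for every scale $j'$ for which $\mathsf{Scale}_{j'}$ holds.*

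We call $y_0,\dots,y_T$ a *$j$-descent*.

*Proof.* Let $A^l$ be the set of $m_j^l$-worlds in $W_j$. Its members have smaller rank than all other worlds of $W_j$. So these sets are closed downwards in rank and are linearly ordered by inclusion. Since all bands are inhabited,
$$\emptyset\ne A^0\subsetneq\dots\subsetneq A^{n+1}\subsetneq W_j .$$
Thus ranks in $A^{n+1}$ are finite, and ranks in $A^n$ are bounded by that of any world in $A^{n+1}\setminus A^n$. For $l\le n$, let $h_j^l$ be the largest rank in $A^l$.

For part 2, use (R2) to choose $y_{t+1}\in W_j$ of rank $\rho_j(y_t)-1$ with $y_t\in I_e(y_{t+1})$. This world lies in $A^{n+1}\setminus A^0$, so it satisfies $z_j$ and hence $o$. It satisfies $\lambda$ by $\mathsf{Pers}_j(\lambda)$. All $o$-worlds lie in $W_{j'}$, so (R1) gives (2). ∎

Now let $j,j'$ be scales of height $n$, and let $1\le k<l\le n$ and $1\le k'<l'\le n$. Define $\mathsf{Align}_\lambda(j,k,l;\,j',k',l')$ to be the conjunction of $\mathsf{Pers}_j(\lambda)$, $\mathsf{Pers}_{j'}(\lambda)$ and
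$$\hat K(o\wedge\lambda\wedge z_j\wedge z_{j'}\wedge\neg m_j^l),\qquad K\big(o\wedge\lambda\to(m_j^k\leftrightarrow m_{j'}^{k'})\wedge(m_j^l\leftrightarrow m_{j'}^{l'})\big).$$

**Lemma 5.** *Suppose this formula, $\mathsf{Scale}_j$ and $\mathsf{Scale}_{j'}$ hold. Then $h_j^l-h_j^k=h_{j'}^{l'}-h_{j'}^{k'}$. If $d$ is this common value, then for each $0\le t\le d$ there is an $(o\wedge\lambda)$-world with $\rho_j=h_j^k+t$ and $\rho_{j'}=h_{j'}^{k'}+t$.*

*Proof.* Put $d=h_j^l-h_j^k$ and $d'=h_{j'}^{l'}-h_{j'}^{k'}$. Some $j$-descent from the witness of the $\hat K$-conjunct contains $d+1$ consecutive steps that lead from rank $h_j^l+1$ to rank $h_j^k$. By the two equivalences, $\rho_{j'}$ falls during these steps from at least $h_{j'}^{l'}+1$ to at most $h_{j'}^{k'}$. So $d'\le d$ by (2).

The witness also satisfies $\neg m_{j'}^{l'}$, so the same argument with a $j'$-descent gives $d\le d'$. Hence $\rho_{j'}$ falls by exactly one in each of the original $d+1$ steps, from $h_{j'}^{l'}+1$ to $h_{j'}^{k'}$. ∎

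### 5.2 Non-Axiomatizability for $\mathcal L^!_{K,S}$

We use the halting problem for two-counter machines started with both counters zero, which is $\Sigma^0_1$-complete [12]. An instruction increments a counter, or tests a counter and decrements it if it is nonzero, or halts. We may assume that a machine empties its counters before halting.

A **program** acts on four integer counters. It has a finite set $Q$ of states and an initial state $q_0$. Each state $q$ has an effect $\delta(q)\in\{\pm\mathbf 1_1,\dots,\pm\mathbf 1_4\}$, where $\mathbf 1_i$ is the $i$th unit vector. It also has a successor $\operatorname{next}(q,\sigma)\in Q\cup\{\mathsf{acc},\mathsf{rej}\}$ for each $\sigma\subseteq\{1,2,3,4\}$. A **run** is a sequence $(q_k,c^k)$ with $c^k\in\mathbb Z^4$, continued until $\mathsf{acc}$ or $\mathsf{rej}$ is reached (if ever), such that
$$c^0\ge0,\qquad c^{k+1}\ge c^k+\delta(q_k),\qquad q_{k+1}=\operatorname{next}\big(q_k,\{i:c_i^{k+1}<0\}\big).$$
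The inequalities are componentwise. The **exact run** is the one in which they are all equalities.

**Lemma 6.** *From a machine one can compute a program with the following properties. If the machine halts, the exact run ends in $\mathsf{acc}$. If some run has bounded counters and does not end in $\mathsf{rej}$, the machine halts.*

*Proof.* Replace each instruction by a block of three steps.

- An increment of counter $i\in\{1,2\}$ becomes $+\mathbf 1_4,+\mathbf 1_i,-\mathbf 1_3$.
- A test of counter $i$ begins with $+\mathbf 1_4,-\mathbf 1_i$. If counter $i$ is now negative, perform $+\mathbf 1_i$ and take the zero branch. Otherwise perform $+\mathbf 1_3$ and take the other branch.
- Halting becomes $-\mathbf 1_1,-\mathbf 1_2,-\mathbf 1_3$, followed by $\mathsf{acc}$ if these three counters are all negative, and by $\mathsf{rej}$ otherwise.

The exact run follows the machine, with $c_3=-c_1-c_2$ between blocks. This gives the first claim.

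In any run, $c_4$ never decreases, and it increases in every non-halting block. So a bounded run that does not reject must accept. At its end $c_1+c_2+c_3\le-3$, whereas the effects on these three counters add up to exactly $-3$. Hence these counters start at zero and never err. Since branching ignores $c_4$, the run follows the machine's computation to a halt. ∎

Fix this program. For each $q\in Q$ choose $\epsilon_0(q),\dots,\epsilon_4(q)\in\{0,1\}$ with
$$\delta_i(q)=\epsilon_i(q)-\epsilon_0(q)\qquad(1\le i\le4).$$
For the effect $+\mathbf 1_i$, only $\epsilon_i$ is $1$. For $-\mathbf 1_i$, only $\epsilon_i$ is $0$.

We use $35$ scales of height $4$, indexed by $\{0,\dots,4\}\times\mathbb Z_7$, each with its own atoms. Scale $(0,r)$ times the steps numbered $r$ modulo $7$, and scale $(i,r)$ holds counter $i$ at the start of those steps. We also use atoms $\mathsf{cal}$ and $\lambda_{q,r}$. In the formulas below, $i$ ranges over $\{1,2,3,4\}$. For $q\in Q$ put
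$$\mathsf{in}_{q,r}=o\wedge z_{0,r}\wedge\lambda_{q,r},\qquad\mathsf{go}_{q,r}=\mathsf{in}_{q,r}\wedge m_{0,r}^{3+\epsilon_0(q)} .$$
Put $\mathsf{go}_{\mathsf{acc},r}=o$ and $\mathsf{go}_{\mathsf{rej},r}=\bot$, and in all cases define
$$\mathsf{at}(q,\sigma,r)=\mathsf{go}_{q,r}\wedge\bigwedge_{i\in\sigma}b_{i,r}^2\wedge\bigwedge_{i\notin\sigma}b_{i,r}^3 .$$
Let $\Phi$ be the conjunction of the following formulas, for all scales $j,j'$, all $l\in\{2,3,4\}$, and all $q\in Q$, $r$ and $i$:

- **(F1)** $\mathsf{Scale}_j$, $\ \mathsf{Align}_{\mathsf{cal}}(j,1,l;\,j',1,l)$ and $\mathsf{Pers}_{0,r}(\lambda_{q,r})$;
- **(F2)** $\hat K\,\mathsf{at}(q_0,\emptyset,0)$;
- **(F3)** $K\big(\mathsf{in}_{q,r}\wedge m_{i,r+1}^{3+\epsilon_i(q)}\to m_{i,r}^1\big)$;
- **(F4)** $K\big(\mathsf{in}_{q,r}\wedge m_{0,r}^1\to\bigwedge_i m_{i,r}^1\wedge\bigvee_\sigma\mathsf{at}(\operatorname{next}(q,\sigma),\sigma,r+1)\big)$.

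**Lemma 7.** *If $\Phi$ is satisfiable in any model, the machine halts.*

*Proof.* By (F1) and Lemma 5, the numbers $H_l=h_j^l-h_j^1$, for $l=2,3,4$, do not depend on $j$. Put $u=H_4-H_3\ge1$ and $f_j=\rho_j-h_j^1$. On $o$-worlds, $m_j^1$ means $f_j\le0$, and for $\epsilon\in\{0,1\}$ the mark $m_j^{3+\epsilon}$ means $f_j\le H_3+\epsilon u$.

At a world $y\models\mathsf{at}(q,\sigma,r)$ we have $0<f_{i,r}(y)\le H_3$. Assign to it the counter values
$$c_i=\left\lfloor\frac{f_{i,r}(y)-H_2-1}{u}\right\rfloor .$$
These are bounded independently of $y$, and $c_i<0$ iff $i\in\sigma$.

Suppose $y_0\models\mathsf{at}(q,\sigma,r)$ with $q\in Q$, and let $T=\max(0,f_{0,r}(y_0))$. Then $T\le H_3+\epsilon_0(q)u$. By Lemma 4 there is a $(0,r)$-descent $y_0,\dots,y_T$ of $\mathsf{in}_{q,r}$-worlds, and $y_T\models m_{0,r}^1$. By (F4), $f_{i,r}(y_T)\le0$ for all $i$, and $y_T\models\mathsf{at}(\operatorname{next}(q,\sigma'),\sigma',r+1)$ for some $\sigma'$.

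Fix $i$ and put $d=f_{i,r}(y_0)\ge1$. By (2), we have $d\le T$ and $f_{i,r}(y_{d-1})\ge1$. So (F3) gives $f_{i,r+1}(y_{d-1})\ge H_3+\epsilon_i(q)u+1$. Applying (2) to the remaining $T-d+1$ steps, we obtain
$$f_{i,r+1}(y_T)\ \ge\ H_3+\epsilon_i(q)u+d-T\ \ge\ f_{i,r}(y_0)+\delta_i(q)u .$$
Thus the counters $c$ at $y_0$ and $c'$ at $y_T$ satisfy $c'\ge c+\delta(q)$.

Starting from the witness of (F2) and repeating this step, we obtain a bounded run. It never rejects, since $\mathsf{go}_{\mathsf{rej},r}=\bot$. By Lemma 6 the machine halts. ∎

**Lemma 8.** *If the machine halts, $\Phi$ holds in a gauge, with evidence state $\mathbb R$ and conjecture $\mathbb Z$.*

*Proof.* Let $(q_k,c^k)_{k\le n}$ be the exact run, so that $q_n=\mathsf{acc}$. Choose $D\ge2$ with $|c_i^k|\le D$ for all $i$ and $k$. Put $N=2D+1$ and
$$(h^0,\dots,h^5)=(N,\ N+1,\ N+1+D,\ 2N+1,\ 2N+2,\ 2N+3).$$
Configuration $k$ will sit at cell $t_k$, where $t_0=0$ and $t_{k+1}=t_k+N+\epsilon_0(q_k)$. The intended ranks at cell $t$ are
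$$g_{0,k}(t)=h^1+t_{k+1}-t\quad(k<n),\qquad g_{i,k}(t)=h^2+1+c_i^k+t_k-t\quad(1\le i\le4,\ k\le n).$$
For $1\le i\le4$ they satisfy
$$g_{i,k+1}=g_{i,k}+N+\epsilon_i(q_k),\qquad h^1<g_{i,k}(t_k)\le h^3,\qquad g_{i,k}(t_k)\le h^2\iff c_i^k<0.\tag{3}$$

*The valuation.* For $0\le i\le4$, define the integer $s_{i,k}$ by $g_{i,k}(t)=s_{i,k}-t+1$. These integers are positive, and $s_{i,k+1}\ge s_{i,k}+N$. So distinct members of
$$Z_{i,r}=\{-7N\}\cup\{s_{i,k}:k\equiv r\pmod 7\}$$
are at least $7N$ apart. Let $o$ be true on $\mathbb R\setminus\mathbb Z$, and let $a_j$ be true on the open set $W_j=(\mathbb R\setminus\mathbb Z)\cup Z_j$. Then $\rho_j$ is given on cells by (1), with $Z=Z_j$. Let $m_j^l$ be true at the points of $W_j$ where $\rho_j\le h^l$. Every $\mathsf{Scale}_j$ now holds.

We claim that
$$\text{if }s\in Z_j\text{ and }1\le s-t+1\le3N+3,\text{ then }\rho_j=s-t+1\text{ on cell }t.\tag{4}$$
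Indeed, larger members of $Z_j$ are further from cell $t$, and smaller ones are at distance at least $7N-(3N+2)\ge3N+3$.

The zone of $j$ consists of two blocks of cells for each $s\in Z_j$: a *left block* $[s-h^5+1,\,s-h^1+1]$ and a *right block* $[s+h^1,\,s+h^5]$. Indices of cells in distinct blocks of this zone differ by at least $3$. Let $\mathsf{cal}$ be true on the left block of $-7N$. Let $\lambda_{q,r}$ be true on the left blocks
$$C_k=[t_{k+1}-N-2,\ t_{k+1}]$$
of those $s_{0,k}$ with $k\equiv r$ and $q_k=q$.

*Verification of (F1).* Each of these labels is true on a union of whole blocks, and $R$ connects only equal or adjacent cells. So all the $\mathsf{Pers}$ formulas hold. On the $\mathsf{cal}$-cells, all $35$ rankings agree and take every value from $h^1$ to $h^5$. So the $\mathsf{Align}$ formulas hold as well.

*Verification of (F2)–(F4).* Fix $k<n$ and let $r\equiv k$. On $C_k$ we have $h^1\le g_{0,k}\le h^5$. For $i\ge1$, (3) gives $N+2\le g_{i,k+1}\le3N+3$ on $C_k$, and hence $1\le g_{i,k}\le2N+3$. By (4), therefore,
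$$\rho_{0,r}=g_{0,k},\qquad\rho_{i,r}=g_{i,k},\qquad\rho_{i,r+1}=g_{i,k+1}\qquad\text{on }C_k .$$
The block $C_k$ contains $t_k$ and $t_{k+1}$, and $g_{0,k}(t_k)=h^{3+\epsilon_0(q_k)}$. Together with (3), this shows for every $k\le n$ that cell $t_k$ satisfies $\mathsf{at}(q_k,\{i:c_i^k<0\},k\bmod7)$. In particular, (F2) holds.

The first identity in (3) shows that $g_{i,k+1}\le h^{3+\epsilon_i(q_k)}$ iff $g_{i,k}\le h^1$, which gives (F3). Finally, the only cell of $C_k$ satisfying $m_{0,r}^1$ is $t_{k+1}$. There $g_{i,k}\le h^3-N=h^1$ for $1\le i\le4$, and the required $\mathsf{at}$ formula holds. This gives (F4). ∎

*Proof of Theorem 3.* By Lemmas 7 and 8, $\neg\Phi$ is valid over $\mathcal C$ iff the machine does not halt. This proves part 1.

For part 2, note that $E$ occurs in $\Phi$ only in conjuncts $\mathsf{Sep}(\alpha,\beta)$ in which $\alpha$ and $\beta$ both imply $o$. Replace each such conjunct, using fresh atoms $a$ and $p$, by
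$$K(o\to\neg[a]\bot)\ \wedge\ \hat K(o\wedge p)\ \wedge\ (\alpha\prec_a p)\ \wedge\ (p\prec_a\beta).$$
This formula forces the rank of every $\beta$-world, after the announcement of $a$, to exceed that of every $\alpha$-world by more than one. By (R1) it implies $\mathsf{Sep}(\alpha,\beta)$, so Lemma 7 still applies.

In the gauge of Lemma 8, $\alpha$ holds on a finite nonempty set $Z$ of cells, whose indices differ by at least $3$ from those of the $\beta$-cells. Let $a$ be true on $(\mathbb R\setminus\mathbb Z)\cup Z$. By (1), after $a$ is announced the $\alpha$-cells have rank $1$, the $\beta$-cells have rank at least $3$, and some cell has rank $2$. Let $p$ be true on that cell. Then the replacement holds. ∎

The argument does not depend on how refuted conjectures are treated. Lemma 7 uses only (R1) and (R2), which hold for any conjecture, and no announcement in our gauges refutes the conjecture.

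**Corollary 9.** *For every language between $\mathcal L^!_{K,S}$ and $\mathcal L^!_{K,E,\Box,B,B^\infty,S}$, validity over the class of all models is $\Pi^0_1$-complete. Consequently:*

1. *there is no sound and complete recursive axiomatization;*
2. *no computable translation into a recursively axiomatizable logic preserves and reflects validity;*
3. *every satisfiable formula has a finite model, but no computable function bounds the size of the smallest one.*

*Proof.* Finite plain models can be enumerated and checked, so satisfiability is recursively enumerable by Theorem 2. Hardness is Theorem 3. An axiomatization, translation or bound of the stated kind would make validity recursively enumerable. ∎

### 5.3 One Announcement for $\mathcal L^!_{K,E,\Box,S,L}$

When the modality $L$ is available, the least number of announcements that defeats axiomatization is exactly one. Theorem 1 covers formulas with none.

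**Theorem 10.** *Over the class of all models, the valid formulas of the form $\neg(\chi\wedge K[a]\psi)$, with $a$ an atom and $\chi,\psi\in\mathcal L_{K,E,\Box,S,L}$, are not recursively enumerable.*

We use the *finite tiling problem*. Its input is a finite set of Wang tiles, including a blank tile whose four edges have the same colour. It asks whether the plane has a tiling with at least one, but only finitely many, non-blank tiles. This problem is undecidable [9]. Since its positive instances are recursively enumerable, its negative instances are not.

Let $\Gamma$ consist of the tiles and an extra copy $\#$ of the blank. Call the blank and $\#$ *white*. Define three relations on $\Gamma$:

- $P_1(\gamma,\eta)$ iff $\gamma=\eta$;
- $P_2(\gamma,\eta)$ iff $\eta$ fits to the right of $\gamma$;
- $P_3(\gamma,\eta)$ iff $\eta$ fits above $\gamma$, and both or neither of them are $\#$.

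A **solution** consists of integers $d>n\ge2$ and a word $w_1\cdots w_{d+n}$ over $\Gamma$. Its first $n$ and last $n$ letters must be white, it must contain both $\#$ and a non-white letter, and it must satisfy $P_2(w_t,w_{t+1})$ and $P_3(w_t,w_{t+n})$ for $1\le t\le d$.

**Lemma 11.** *A tiling of the required kind exists iff a solution exists.*

*Proof.* Given a tiling, enclose its non-blank tiles in a rectangle with a blank border. Replace the first column by $\#$, and read the rectangle row by row from the bottom.

Given a solution, extend $w$ to all integer positions by blanks. Since the two ends are white, $w_{t+1}$ fits to the right of $w_t$, and $w_{t+n}$ above it, for every $t$. Choose $s$ with $w_s=\#$. Then $w_{s+ny}$ is white for every integer $y$. Place $w_{s+x+ny}$ at $(x,y)$ for $0\le x<n$, reading $\#$ as the blank, and place blanks elsewhere. ∎

*Proof of Theorem 10.* Take two scales $1$ and $2$ of height $6$, with $a_1=\top$ and $a_2=a$. Take atoms $\lambda_1,\lambda_2,\lambda_3$, and atoms $\gamma_1,\gamma_2$ for each $\gamma\in\Gamma$. Let $\mathsf{wh}$ be the disjunction of the $\gamma_1$ for white $\gamma$. Let $\Psi$ be the conjunction of the following, for $j\in\{1,2\}$, $k\in\{1,2,3\}$ and $\gamma\in\Gamma$:

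- **(G1)** $\mathsf{Scale}_j$, $\ \mathsf{Align}_{\lambda_k}(1,k,k+3;\,2,1,4)$ and $\hat K(m_1^1\wedge\hat E\hat E\neg m_1^2)$;
- **(G2)** $K(\text{exactly one atom }\eta_j\text{ with }\eta\in\Gamma\text{ holds})$ and $K[a_j](\gamma_j\to L\gamma_j)$;
- **(G3)** $K\big(o\wedge\lambda_k\wedge m_2^4\wedge\neg m_2^1\to\bigvee_{(\eta,\theta)\in P_k}(\eta_2\wedge\theta_1)\big)$;
- **(G4)** $K\big((m_1^3\wedge\neg m_1^1)\vee(m_1^6\wedge\neg m_1^4)\to\mathsf{wh}\big)$, $\ \hat K(m_1^6\wedge\neg m_1^1\wedge\#_1)$ and $\hat K(m_1^6\wedge\neg m_1^1\wedge\neg\mathsf{wh})$.

We can erase $[\top]$, replace $\neg[a]\bot$ by $\Box a$, and merge all conjuncts beginning with $K[a]$. So $\Psi$ is equivalent to a formula $\chi\wedge K[a]\psi$ of the stated form. It remains to show that $\Psi$ is satisfiable iff a solution exists.

Suppose $\Psi$ holds. The last conjunct of (G1), with (R1), gives $h_1^2=h_1^1+1$. Put $n=h_1^3-h_1^1$ and $d=h_2^4-h_2^1$. By Lemma 5, $h_1^{k+3}=h_1^k+d$ for $k=1,2,3$. Hence $d>n\ge2$ and $h_1^6=h_1^1+d+n$.

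By (R2) and (G2), for $1\le t\le d+n$ the worlds with $\rho_1=h_1^1+t$ exist and agree on a letter $w_t$, read from the atoms $\gamma_1$. Likewise, for $1\le t\le d$, the worlds with $\rho_2=h_2^1+t$ agree on a letter $w'_t$, read from the atoms $\gamma_2$. Lemma 5 and (G3) give
$$w'_t=w_t,\qquad P_2(w'_t,w_{t+1}),\qquad P_3(w'_t,w_{t+n})\qquad(1\le t\le d).$$
Together with (G4), this makes $w$ a solution.

Conversely, take a solution, extend it by blanks to all integer positions, and put $(s_1,s_2,s_3)=(0,1,n)$. Consider the plain model with the discrete topology on the worlds $u$, $r_0,\dots,r_n$, and $y_{k,t}$ for $k\in\{1,2,3\}$ and $t\ge1$. Its relation is the reflexive closure of the pairs
$$(r_i,r_{i+1}),\qquad(y_{k,t},y_{k,t+1}),\qquad(u,y_{k,1}),\qquad(r_{n-s_k},y_{k,1}).$$
Take the whole space as the evidence state and $\{u,r_0\}$ as the conjecture. Let $a$ and $o$ be false only at $u$, and let $\lambda_k$ be true on the chain $\{y_{k,t}:t\ge1\}$. Then
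$$\rho_1(r_i)=\rho_2(r_i)=i,\qquad\rho_1(y_{k,t})=t,\qquad\rho_2(y_{k,t})=t+n-s_k .$$
Obtain $h_1^0,\dots,h_1^7$ by adding $n+1$ to each of
$$-1,\ 0,\ 1,\ n,\ d,\ d+1,\ d+n,\ d+n+1,$$
and put $h_2^l=h_1^l+n$. Let $m_j^l$ be true where $\rho_j\le h_j^l$. Where $\rho_j=h_j^1+t$, let $\gamma_j$ be true iff $\gamma=w_t$. At $u$, use the blank as the letter for scale $2$.

Both zones lie within the three chains, and there are no edges between distinct chains. So the $\mathsf{Pers}$ formulas hold. The first chain meets every band of both scales, which gives the $\mathsf{Scale}$ formulas. On chain $k$ we have $\rho_1-h_1^k=\rho_2-h_2^1$, which gives the $\mathsf{Align}$ formulas and (G3). The last conjunct of (G1) holds because $h_1^2=h_1^1+1$. Finally, (G2) and (G4) hold by the choice of letters. ∎

## 6 Further Work

We have shown that generating plausibility from uncertain evidence leaves the static logic decidable, but makes the logic of safe belief and announcements impossible to axiomatize recursively.

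The boundary is exact when $L$ is present. We have not determined it for $\mathcal L^!_{K,E,S}$: the number $35$ has not been optimized, and we do not know whether the fragment with one announced atom is decidable. We also leave open the exact degree of the dynamic logic with $L$, which Theorem 2 does not cover.

One might hope to recover an axiomatization by weakening the language or changing the update. Our scales use safe belief to bound the ranks of *all* the worlds satisfying a proposition. Conditional belief inspects only the most plausible of them, and our proof does not settle whether its dynamic logic is decidable. Nor does the proof cover updates that sharpen the interpretation of the evidence among the surviving worlds, since (2) requires the different rankings to share their edges.
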